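# Understanding Q-Learning Through a Planner as Implicit Model Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end model-based methods represent a value function as the solution of a latent Markov decision process (MDP) and train that MDP through errors in its values. The known convergence guarantee for this implicit parameterization concerns supervised fitting of one value function, where free latent rewards can fit the data whatever the transitions are. We study the case in which the transitions matter: one latent model is shared across tasks and trained by Q-learning. We prove that, under natural-gradient steps, the divergence of the latent model from the true environment is a Lyapunov function. This holds for every discount factor, initialization and off-policy data distribution, although the model is never asked to predict a transition. We deduce global convergence at a polynomial rate, recovery of the true MDP when the tasks are varied, and an exponential advantage over gradient methods on any fixed features. We also extend the convergence guarantee to shared parameters and adaptively collected data. Finally, we show that one-step bootstrapping is essential: convergence fails for supervised targets and for TD($\lambda$) with every $\lambda>0$.

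## 1 Introduction

A value function can be stored directly, or it can be computed by planning in a stored model. Value iteration networks [19], TreeQN [6] and learned model predictive controllers [9] take the second route and train the model by back-propagating through the planner. The appeal is that a model should transfer to goals never seen in training. Yet nothing in the training signal asks the model to predict the next state, so it is unclear why it should learn anything about the environment.

Gehring, Kawaguchi, Huang and Kaelbling [7] studied these methods as an *implicit parameterization* of the values. For a latent Markov reward chain, they proved that gradient flow on a supervised loss reaches a global minimum and is especially fast along the constant direction. Both effects remain when the transitions are frozen at arbitrary values, because the latent rewards are free. Their theory therefore does not say what the transitions learn. They leave temporal difference (TD) learning and multiple actions to future work.

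There are reasons to expect trouble in that setting. Non-linear TD learning can diverge [20], and its convergence theory typically relies on a nearly linear network [4] or on conditions involving reversibility [3]. Gros and Zanon [9] note that Q-learning through their planner has no guarantee of reaching a global optimum. Nikishin et al. [16] observe that a single task does not identify the model, and report learned models that predict worse than random ones.

The closest positive results do not differentiate through the planner. Value-aware and value-targeted methods [5, 2] regress one-step predictions of a value function that is held fixed. The value equivalence principle [8] describes which models such losses can distinguish. Most recently, Letcher et al. [13] gave conditions under which the Q-values of several tasks determine the transitions, with a convergent procedure for extracting them from an already trained agent. We ask instead what end-to-end training does. There the values move with the model, and an error at one state changes the model at every state that the current, possibly wrong, model can reach from it.

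Our main result is that natural-gradient Q-learning through a planner moves the latent model monotonically toward the true one, in expectation and to first order in the step size. When rewards are supplied, the quantity it increases is exactly the model's log-likelihood. We turn this into finite-sample convergence and model recovery, and then treat shared parameters. To our knowledge, these are the first global guarantees for Q-learning through a planner. We next prove an exponential separation from the explicit parameterization. We finish with small domains showing that neither the one-step target nor the normalization in the natural gradient can be dropped.

## 2 Framework

Consider a finite MDP with $n$ states and $m$ state-action pairs $z=(s,a)$. It has transition matrix $T\in\mathbb R^{m\times n}$ and discount $\gamma\in(0,1)$, and we set $H=1/(1-\gamma)$. A *task* $x$ determines a mean reward vector $r(x)\in[-1,1]^m$, and hence optimal values $Q^*$ and $V^*$. We usually omit $x$ from the notation.

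### 2.1 Learning across tasks

At each step the learner receives an independent sample $(x,z,R,s')$. The task $x$ comes from an arbitrary distribution and need never recur. Independently, $z$ comes from an arbitrary distribution $d$, unknown to the learner. The reward $R\in[-1,1]$ has mean $r_z(x)$, and $s'\sim T_z$. We write $D=\mathrm{diag}(d)$ and $\|f\|_{1,d}=\sum_z d_z|f_z|$.

### 2.2 Implicit parameterization

As in [7], the latent transitions are $P_z=\sigma(F_z)$, a softmax of free logits. The softmax runs over all states, or over a given candidate set containing the support of $T_z$. All tasks share these transitions. The latent rewards $w$ take one of two forms.

* **Supplied rewards:** $w=r(x)$.
* **Learned rewards:** $w_z=\langle b_z,\xi_z(x)\rangle$ for known features $\xi_z$, where $r_z(x)=\langle b_z^*,\xi_z(x)\rangle$. The vectors $\xi_z$, $b_z$ and $b_z^*$ lie in the Euclidean unit ball.

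For supplied rewards we set $\xi=0$ and $b=b^*$ in the formulas below. The parameters $\psi=(b,F)$ define values through the constraint

$$Q=w+\gamma PV,\qquad V(s)=\max_a Q(s,a). \tag{1}$$

With one task, one action and $\xi_z=1$, this is the parameterization of [7] with one-hot features and internal discount $\gamma$.

The TD error is $\hat\delta=R+\gamma V(s')-Q(z)$. We have $\|Q\|_\infty\le H$, so $|\hat\delta|\le 2H$. By (1), its conditional mean is the Bellman residual

$$\delta=r+\gamma TV-Q=(r-w)+\gamma(T-P)V. \tag{2}$$

We measure performance on a fresh task by $\ell(\psi)=\mathbb E_x\|\delta\|_{1,d}^2$. Contraction of the Bellman operator gives $\|Q-Q^*\|_\infty\le H\|\delta\|_\infty$. So if $d$ has full support,

$$\mathbb E_x\|Q-Q^*\|_\infty^2\le (H/d_{\min})^2\,\ell(\psi). \tag{3}$$

### 2.3 Implicit differentiation

Let $\pi$ be greedy for $Q$, let $K_{z,(s,a)}=P_z(s)\pi(a\mid s)$, and let $A=I-\gamma K$. Differentiating (1) gives

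$$\mathrm dQ=A^{-1}(\mathrm dw+\gamma\,\mathrm dP\,V).$$

At ties we use this formula with any measurable choice of greedy policy. Define

$$q=A^{-\top}\mathbf 1,\qquad\text{so that}\qquad q=\mathbf 1+\gamma K^\top q,\qquad \textstyle\sum_y q_y=mH. \tag{4}$$

Thus $q_y$ counts the discounted visits to the pair $y$ in the *latent* model, summed over starting pairs.

Q-learning moves $\psi$ along $\hat\delta\,\nabla Q(z)$. We take this gradient in the metric

$$\textstyle\sum_y q_y\left(\|\mathrm db_y\|^2+\mathrm{Var}_{P_y}(\mathrm dF_y)\right).$$

Its transition part is proportional to the Fisher information of latent trajectories. This is Kakade's natural gradient [10], with the model in the role of the policy. The ordinary gradient of $Q(z)$ in $F_y$ is $\gamma[A^{-1}]_{zy}(\mathrm{diag}(P_y)-P_y^\top P_y)V$. The natural update of each pair $y$ is therefore

$$c_y=\hat\delta\,\frac{[A^{-1}]_{zy}}{q_y},\qquad b_y\leftarrow\Pi(b_y+\alpha c_y\xi_y),\qquad F_y\leftarrow F_y+\alpha c_y\gamma V, \tag{5}$$

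where $\Pi$ projects onto the unit ball. Computing $q$ costs one extra backward pass. The observed successor $s'$ enters (5) only through the scalar $\hat\delta$.

## 3 Dynamics of Q-learning

We first examine the expected update. Given the task, $\mathbb E[c_y]=u_y/q_y$ with $u=A^{-\top}D\delta$. The mean direction of (5) is thus

$$\dot b_y=\frac{u_y}{q_y}\,\xi_y,\qquad \dot F_y=\frac{u_y}{q_y}\,\gamma V. \tag{6}$$

The signal $u_y$ mixes the errors of all latent predecessors of $y$. It can have the opposite sign to $\delta_y$, so individual rows of the model can get worse. Nevertheless, the total model error

$$\mathcal E(\psi)=\sum_z d_z\left(\mathrm{KL}(T_z\,\|\,P_z)+\tfrac12\|b_z-b_z^*\|^2\right)$$

always decreases.

**Theorem 1.** *For every MDP, task, data distribution $d$, parameter $\psi$ and greedy policy, the derivative of $\mathcal E$ along (6) satisfies*

$$\dot{\mathcal E}\le-\frac{\|\delta\|_{1,d}^2}{2mH}.$$

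All proofs are in Appendix A. With supplied rewards, $\mathcal E$ is the expected negative log-likelihood of the next state, up to a constant. Each task induces its own greedy policy and its own matrix $A$, but all tasks decrease the same function.

The proof uses the fact that the backward pass contracts in the norm weighted by $1/q$. This is dual to the weighted-norm argument for linear TD learning [20], and $q$ is a latent analogue of the emphatic weighting of [18]. Those arguments use the true dynamics and control the error in the values. Ours uses the latent dynamics and controls the error in the model. Positivity conditions play a similar role in recursive system identification [14].

### 3.1 Properties of the stochastic updates

Combining Theorem 1 with the usual relative-entropy analysis of multiplicative updates [12, 1] gives a rate for single-sample training.

**Theorem 2.** *Let $B\ge\mathcal E(\psi_0)$ be positive, and run (5) for $N$ steps with $\alpha=\sqrt{B/(2H^4d_{\max}N)}$. Then*

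$$\frac1N\sum_{t<N}\mathbb E\,\ell(\psi_t)\le 4mH^3\sqrt{\frac{2B\,d_{\max}}{N}}.$$

*At zero initialization one can take $B=\frac12+\log n$.*

For uniform $d$, a random iterate has $\mathbb E\,\ell\le\epsilon^2$ after $32mH^6B/\epsilon^4$ transitions. This count depends neither on the number of tasks nor on the dimension of the reward features. It is nearly linear in $m$, although the model has $mn$ logits.

**Corollary 1.** *Take deterministic step sizes $\alpha_t>0$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. From every initialization, $\ell(\psi_t)\to0$ almost surely. If $d$ has full support, then $\mathbb E_x\|Q_t-Q^*\|_\infty^2\to0$ almost surely.*

When the tasks are varied enough, the latent model converges to the environment itself.

**Theorem 3.** *Suppose $d$ has full support.*

*(a) If rewards are supplied and uniformly distributed on $[-1,1]^m$, every model satisfies*

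$$\sum_z d_z\|P_z-T_z\|_1\le\frac{8m}{\gamma}\sqrt{\ell(\psi)}.$$

*(b) Suppose rewards are learned and there are at least two actions. Let $x$ be uniform on the unit ball of $\mathbb R^m$, let $\xi_z(x)=x$, and let the unknown vectors $b_z^*$ be linearly independent. With the step sizes of Corollary 1, $(b_t,P_t)\to(b^*,T)$ almost surely.*

Part (a) and Theorem 2 give recovery from polynomially many samples. The planner is then accurate for *every* bounded reward, since (2) gives $\|Q-Q^*\|_\infty\le H^2\max_z\|P_z-T_z\|_1$. In part (b), TD errors alone determine both rewards and transitions. With one action, a linear reward map could compensate for wrong transitions. The maximization in (1) rules this out.

### 3.2 Shared parameters and adaptive data

Value iteration networks tie parameters across states and let the model depend on an input map. To cover this, let $\Psi$ be a compact convex set of Euclidean diameter $\Delta$. For each task, let $\psi\mapsto(w_\psi,P_\psi)$ be affine on $\Psi$, with $\|w_\psi\|_\infty\le1$ and $P_\psi$ stochastic. The true transitions may now depend on the task too. Let $j_y$ be the gradient of $(w_\psi+\gamma P_\psi V)_y$ with $V$ held fixed at $V_\psi$.

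**Assumption 1.** *There are $L,\epsilon\ge0$ and $\bar\psi\in\Psi$ such that, for all tasks, all $\psi\in\Psi$ and all $y$,*

$$\|j_y\|_2\le L,\qquad \|w_{\bar\psi}+\gamma P_{\bar\psi}V_\psi-r-\gamma TV_\psi\|_\infty\le\epsilon.$$

If the class contains the environment, we can take $\epsilon=0$. We also let the sampling distribution $d_t$ depend arbitrarily on the past and on the current task. Consider the update

$$\psi\leftarrow\Pi_\Psi\Big(\psi+\alpha\hat\delta\sum_y[A^{-1}]_{zy}\,\omega_y\,j_y\Big),\qquad \omega_y=\frac{mH\,d_t(y)}{q_y}. \tag{7}$$

This is projected Q-learning with the backward signal rescaled by $\omega$ where it leaves the planner. If $d_t=q/(mH)$, meaning that queries are chosen by rolling out the latent model, then $\omega=\mathbf 1$ and (7) is the ordinary semi-gradient update.

**Theorem 4.** *Let $C=m$ in general, and $C=1$ if $d_t=q/(mH)$ throughout. Under Assumption 1, update (7) with $\alpha=\Delta/(2H^2CL\sqrt N)$ satisfies*

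$$\frac1N\sum_{t<N}\mathbb E\|\delta_t\|_{1,d_t}^2\le\frac{8H^2CL\Delta}{\sqrt N}+4H^2C^2\epsilon^2.$$

*The bound with $C=m$ also holds if $d_t$ in $\omega$ is replaced by a point mass at a second, independent draw from $d_t$.*

For a convolutional model with supplied rewards, action set $\mathcal A$ and $k$ offsets per action, we have $L\le H\sqrt k$ and $\Delta\le\sqrt{2|\mathcal A|}$. With $C=1$, the bound is then independent of the size of the grid.

The same mechanism covers the general linear features of [7], with no realizability assumption, if a spectral constraint replaces the softmax.

**Proposition 1.** *Consider independent transitions from a stationary Markov reward process with rewards in $[-1,1]$. Let $\phi$ be bounded features with $\mathbb E[\phi\phi^\top]=I$. Parameterize values as $\phi(s)^\top\theta$ with $\theta=(I-\gamma P)^{-1}w$. Run ordinary TD(0) on $(w,P)$, projected onto $\{\|w\|_2\le1,\ \|P\|_2\le1\}$, with $\alpha=N^{-1/2}$. Then*

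$$\frac1N\sum_{t<N}\mathbb E\|\theta_t-\theta_{\rm TD}\|^2=\mathcal O(N^{-1/2}),$$

*where $\theta_{\rm TD}$ is the linear TD fixed point.*

### 3.3 Conditions favoring implicit parameterization

The speed-up found in [7] can be reproduced by a fixed preconditioner. We now show that the benefit of learning the transitions cannot.

An *explicit learner* predicts $\hat Q(x,z)=\langle\phi(x,z),\theta\rangle$ with fixed features in any Hilbert space. After seeing tasks $x_0,\dots,x_{N-1}$, its weights satisfy

$$\theta\in\theta_0+\Lambda\,\mathrm{span}\{\phi(x_t,z):t<N,\ \text{all }z\}$$

for a fixed $\theta_0$ and a fixed linear map $\Lambda$. This includes linear Q-learning, kernel regression and preconditioned gradient descent. The learner may even be given the exact $Q^*$ of every training task.

**Theorem 5.** *Fix $\gamma$. For every even $k$ there is a family of MDPs with $4k+3$ states and two actions, sharing their tasks and rewards, with the following property. To reach $\mathbb E\|\hat Q-Q^*\|_\infty^2\le\gamma^4/(2k^4)$ on a fresh task, in every MDP of the family,*

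1. *update (5), with supplied rewards, uniform $d$, zero initialization and a random iterate as output, needs only $\mathrm{poly}(k)$ transitions;*
2. *every explicit learner needs $2^{\Omega(k)}$ tasks.*

Expressiveness is not the obstacle, since one-hot features on $(x,z)$ represent every function. The lower bound uses a dimension argument familiar from kernel lower bounds [11].

## 4 Negative results in simple domains

One might expect training to be safer with exact value targets than with bootstrapped ones. Here the opposite is true. With a single action, TD($\lambda$) replaces $\delta$ in (6) by the expected error of the $\lambda$-return,

$$e=(I-\gamma\lambda T)^{-1}\delta.$$

At $\lambda=1$ this is $V^*-V$, the supervised signal used in [7].

**Two corridors.** There are six states in three layers and one action. The true dynamics are $1^\pm\to2^\pm\to3^\pm$, and $3^\pm$ are absorbing. Rewards are supplied. Each state in layer $i$ has data weight $d_i>0$.

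**Theorem 6.** *Fix any $\gamma\in(0,1)$.*

*(a) Restrict the candidate successors in layers 1 and 2 to the next layer, and keep $3^\pm$ absorbing in the model. For every $\lambda\in(0,1]$ there are a task and weights for which the mean TD($\lambda$) dynamics converge, from an open set of initializations, to a model with $V(2^+)<0<V^*(2^+)$.*

*(b) Let the softmax be unrestricted. There are two tasks, weights and an open set of initializations from which every continuous path that does not increase the supervised squared loss keeps that loss bounded away from zero.*

The trap is a model that switches corridors twice, so that its two mistakes cancel when viewed from the first layer. A one-step target exposes each mistake separately, and Corollary 1 gives convergence on both instances. Part (b) also shows that the global convergence theorem of [7] depends on having free latent rewards.

**One state, two actions.** Take $\gamma=0.9$, uniform $d$ and two equally likely tasks $x\in\{1,2\}$. Rewards are learned, with $b^*=(-\frac12,-\frac12)$. The feature of action $a$ is $\xi_a(x)=-\frac12$ if $a=x$, and $1$ otherwise.

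**Proposition 2.** *If the division by $q_y$ is omitted from (6), then $b^*$, the only parameter with correct values, is an unstable equilibrium of the task-averaged dynamics.*

## 5 Conclusion

Natural-gradient Q-learning through a planner learns a model of the environment. Its expected update reduces the model error on any fixed data distribution, it converges from every initialization, and with varied tasks it recovers the true MDP. This gives the implicit parameterization an exponential advantage over the explicit one. The mechanism depends on one-step bootstrapping.

Our analysis assumes an exact planner, an internal discount equal to $\gamma$, and models that are tabular or affine in their parameters. We do not claim that the rates are optimal, or that they improve on estimating a tabular model by counting. Neural model classes remain open, as do unnormalized logit gradients in the single-task case.

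# A Proofs of theoretical results

## A.1 Proof of Theorem 1

We begin with a lemma about the backward pass.

**Lemma 1.** *Let $K$ be any stochastic matrix, with $A$ and $q$ as in Section 2.3. For $f\in\mathbb R^m$ and $u=A^{-\top}f$,*

$$\sum_y\frac{u_yf_y}{q_y}\ \ge\ \frac12\sum_y\frac{f_y^2}{q_y}\ \ge\ \frac{\|f\|_1^2}{2mH}.$$

*Proof.* Write $\|v\|_*^2=\sum_y v_y^2/q_y$. We have $u-f=\gamma K^\top u$. By Cauchy–Schwarz and (4),

$$(u-f)_y^2\le\Big(\gamma\sum_zK_{zy}q_z\Big)\Big(\gamma\sum_zK_{zy}\frac{u_z^2}{q_z}\Big)\le q_y\,\gamma\sum_zK_{zy}\frac{u_z^2}{q_z}.$$

Divide by $q_y$ and sum over $y$. The rows of $K$ sum to one, so $\|u-f\|_*^2\le\gamma\|u\|_*^2$. Hence

$$2\sum_y\frac{u_yf_y}{q_y}=\|u\|_*^2+\|f\|_*^2-\|u-f\|_*^2\ge\|f\|_*^2.$$

The second inequality is Cauchy–Schwarz with $\sum_yq_y=mH$. ∎

*Proof of Theorem 1.* The gradient of $\mathrm{KL}(T_y\|P_y)$ in $F_y$ is $P_y-T_y$. By (6) and (2),

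$$\dot{\mathcal E}=\sum_yd_y\frac{u_y}{q_y}\Big(\gamma(P_y-T_y)V+\langle b_y-b_y^*,\xi_y\rangle\Big)=-\sum_y\frac{u_y\,d_y\delta_y}{q_y}.$$

Apply Lemma 1 with $f=D\delta$. ∎

## A.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix one step and one pair $y$, and put $\tau=\alpha c_y$. Since $|V|\le H$, Hoeffding's lemma bounds the change in $\mathrm{KL}(T_y\|P_y)$:

$$-\tau\gamma T_yV+\log\sum_sP_y(s)e^{\tau\gamma V(s)}\le-\tau\gamma(T_y-P_y)V+\tfrac12\tau^2\gamma^2H^2.$$

Projection does not increase the distance to $b_y^*$. So $\frac12\|b_y-b_y^*\|^2$ changes by at most $-\tau(r_y-w_y)+\frac12\tau^2$. Using (2) and $1+\gamma^2H^2\le(1+\gamma H)^2=H^2$, we get

$$\mathcal E(\psi_{t+1})-\mathcal E(\psi_t)\le-\alpha\sum_yd_yc_y\delta_y+\frac{\alpha^2H^2}{2}\sum_yd_yc_y^2.$$

For fixed $y$, the numbers $[A^{-1}]_{zy}/q_y$ are non-negative and sum to one over $z$. Therefore

$$\mathbb E[c_y^2\mid\psi_t,x_t]\le4H^2\sum_zd_z\big([A^{-1}]_{zy}/q_y\big)^2\le4H^2d_{\max}.$$

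Theorem 1 bounds the conditional mean of the first-order term. Averaging over the task gives

$$\mathbb E[\mathcal E(\psi_{t+1})\mid\psi_t]\le\mathcal E(\psi_t)-\frac{\alpha}{2mH}\ell(\psi_t)+2\alpha^2H^4d_{\max}. \tag{8}$$

Summing over $t$ and using $\mathcal E\ge0$ yields

$$\frac1N\sum_{t<N}\mathbb E\,\ell(\psi_t)\le2mH\Big(\frac{B}{\alpha N}+2\alpha H^4d_{\max}\Big),$$

and the stated $\alpha$ gives the claim. At zero initialization, each KL term is at most $\log n$ and each reward term is at most $\frac12$. ∎

*Proof of Corollary 1.* Write $\ell_t=\ell(\psi_t)$. Summing (8) with steps $\alpha_t$ shows that $\sum_t\alpha_t\ell_t$ has finite expectation, so it is almost surely finite.

By contraction, any two latent models satisfy

$$\|Q-Q'\|_\infty\le H\|w-w'\|_\infty+H^2\max_z\|P_z-P_z'\|_1.$$

Thus $\ell$ is Lipschitz on the compact set of all admissible $(b,P)$, including those with zero probabilities. One step moves $(b,P)$ by $\mathcal O(\alpha_t)$, so $|\ell_{t+1}-\ell_t|\le\kappa\alpha_t$ for a constant $\kappa$. It follows that

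$$|\ell_{t+1}^2-\ell_t^2|\le2\kappa\alpha_t\ell_t+\kappa^2\alpha_t^2,$$

which is almost surely summable. Hence $\ell_t$ converges. Its limit is zero because $\sum\alpha_t=\infty$ and $\sum\alpha_t\ell_t<\infty$. The last claim follows from (3). ∎

## A.3 Proof of Theorem 3

*(a)* Fix $z$, and let $f(r)=(T_z-P_z)V(r)$, where $V(r)$ is the latent value for reward $r$. By (2), $\delta_z=\gamma f(r)$.

We perturb $r$ by potential-based shaping [15]. Let $h=\mathrm{sign}(T_z-P_z)$ and $v_{(s,a)}=h(s)-\gamma P_{(s,a)}h$. Substitution in (1) shows that $V(r+\tau v)=V(r)+\tau h$. Hence

$$f(r+\tau v)-f(r)=\tau\|T_z-P_z\|_1.$$

Take $\tau=1/(2m)$. Since $\|v\|_\infty\le2$, the event $G=\{r+\tau v\in[-1,1]^m\}$ has probability at least $1-m\tau=\frac12$. Translation invariance of volume gives $\mathbb E[\mathbb 1_G|f(r+\tau v)|]\le\mathbb E|f|$. Thus $\frac\tau2\|T_z-P_z\|_1\le2\,\mathbb E|f|$, that is,

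$$\|T_z-P_z\|_1\le\frac{8m}{\gamma}\,\mathbb E|\delta_z|.$$

Average over $z\sim d$ and apply Jensen's inequality.

*(b)* By Corollary 1, compactness and continuity of $\ell$, it suffices to show that $\ell(b,P)=0$ forces $(b,P)=(b^*,T)$.

If $\ell=0$, continuity gives $\delta=0$ for every $x$ in the ball, so $V=V^*$. Fix $z$. Then (2) reads

$$\gamma(T_z-P_z)V^*=\langle b_z-b_z^*,x\rangle.$$

The map $x\mapsto r(x)$ is linear and invertible. So $f(r)=(T_z-P_z)V^*(r)$ is linear in $r$ near the origin.

Let $\pi$ be a deterministic policy. Give a small positive reward to each pair $(s,\pi(s))$, the same for all $s$, and zero to all other pairs. In a neighborhood of this reward vector, $\pi$ is the unique optimal policy. There the gradient of $f$ equals $(T_z-P_z)(I-\gamma T^\pi)^{-1}$ on the pairs $(s,\pi(s))$ and vanishes elsewhere, where $T^\pi$ is the state transition matrix of $\pi$.

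Apply this to two policies that disagree at every state. The two gradients are equal, because $f$ is linear, and they have disjoint supports. Both are therefore zero. Hence $P_z=T_z$, and then $b_z=b_z^*$. ∎

## A.4 Proofs of Theorem 4 and Proposition 1

We use the standard bound for projected steps $\psi_{t+1}=\Pi_\Psi(\psi_t+\alpha g_t)$ with $\|g_t\|\le G$. Expanding $\|\psi_t+\alpha g_t-\bar\psi\|^2$ and telescoping gives

$$\frac1N\sum_{t<N}\langle g_t,\bar\psi-\psi_t\rangle\le\frac{\Delta^2}{2\alpha N}+\frac{\alpha G^2}{2}. \tag{9}$$

*Proof of Theorem 4.* Since $[A^{-1}]_{zy}\le q_y$, every entry of $A^{-1}\omega$ is at most $mH$. If $\omega=\mathbf 1$, every entry equals $H$. So $A^{-1}\omega\le HC$ entrywise, and we may take $G=2H^2CL$.

By affinity, (1) and Assumption 1, $\langle j_y,\bar\psi-\psi\rangle=\delta_y+\varepsilon_y$ with $|\varepsilon_y|\le\epsilon$. Condition on the past and the current task, and let $u=A^{-\top}\mathrm{diag}(d_t)\delta$. Lemma 1 gives

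$$\begin{aligned}
\mathbb E\langle g_t,\bar\psi-\psi_t\rangle&=\sum_yu_y\omega_y\delta_y+\sum_zd_t(z)\delta_z\sum_y[A^{-1}]_{zy}\omega_y\varepsilon_y\\
&\ge\tfrac12\|\delta\|_{1,d_t}^2-HC\epsilon\|\delta\|_{1,d_t}\\
&\ge\tfrac14\|\delta\|_{1,d_t}^2-H^2C^2\epsilon^2.
\end{aligned}$$

For the stated $\alpha$, the right side of (9) is $\Delta G/\sqrt N$, which proves the bound. Replacing $d_t$ in $\omega$ by an independent point mass preserves both the mean of $g_t$ and the bound $A^{-1}\omega\le mH$. ∎

*Proof of Proposition 1.* Let $\bar w=\mathbb E[R\phi(s)]$ and $\bar P=\mathbb E[\phi(s)\phi(s')^\top]$ be the least-squares model of [17]. Stationarity and Cauchy–Schwarz give $\|\bar w\|_2\le1$ and $\|\bar P\|_2\le1$. Put

$$f=\mathbb E[\hat\delta\,\phi(s)]=\bar w+\gamma\bar P\theta-\theta=(I-\gamma\bar P)(\theta_{\rm TD}-\theta),\qquad u=(I-\gamma P)^{-\top}f.$$

The mean update of $(w,P)$ is $(u,\gamma u\theta^\top)$. Its inner product with $(\bar w-w,\bar P-P)$ is $u^\top f$. Since $\|u-f\|=\|\gamma P^\top u\|\le\|u\|$,

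$$u^\top f\ge\tfrac12\|f\|^2\ge\tfrac12(1-\gamma)^2\|\theta-\theta_{\rm TD}\|^2.$$

The stochastic updates are bounded, so (9) completes the proof. ∎

## A.5 Proof of Theorem 5

Tasks are uniform on $\{-1,1\}^{2k}$. The MDPs are indexed by the subsets $J\subset\{1,\dots,2k\}$ of size $k$. The states are a start, a junction, an absorbing sink, and leaves $(i,\pm)$ for $i\le2k$.

The start leads to the junction. At the junction, action $\pm$ leads to $(i,\pm)$ with $i$ uniform in $J$. Leaf $(i,\pm)$ pays $\pm x_i$ and leads to the sink. All other rewards are zero. Thus $m=8k+6$, and for a pair $z_0$ at the start,

$$Q^*(x,z_0)=f_J(x):=\frac{\gamma^2}{k}\Big|\sum_{i\in J}x_i\Big|.$$

*Upper bound.* By Theorem 2 and (3), a random iterate has mean squared error at most $4m^2H^5\sqrt{2mB/N}$, with $B=\frac12+\log n$. This reaches the required accuracy for $N=\mathrm{poly}(k)$.

*Lower bound.* Let $\chi_J(x)=\prod_{i\in J}x_i$. These $\binom{2k}{k}$ functions are orthonormal, and we call their span $U$. Since $f_J$ depends only on the coordinates in $J$, its projection onto $U$ is $\beta\chi_J$, where

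$$\beta=\frac{\gamma^2}{k}\,2^{-k}\sum_{j=0}^k(-1)^j\binom kj|k-2j|.$$

The centered second difference of $j\mapsto|k-2j|$ is $4$ at $j=k/2$ and zero elsewhere. Summing by parts twice gives

$$|\beta|=\frac{\gamma^2}{k}\,2^{-(k-2)}\binom{k-2}{k/2-1}\ge\frac{\gamma^2}{k^2},$$

because the central binomial probability is the largest of $k-1$ probabilities that sum to one.

An explicit learner's function $x\mapsto\hat Q(x,z_0)$ lies in a subspace of dimension at most $Nm+1$. This subspace is determined by the training tasks, whose law does not depend on $J$. Let $W$ be its projection onto $U$. The squared $L^2$ error in MDP $J$ is at least $\beta^2(1-\|\Pi_W\chi_J\|^2)$. Moreover, $\sum_J\|\Pi_W\chi_J\|^2=\dim W$. The error averaged over $J$ is therefore at least

$$\frac{\gamma^4}{k^4}\left(1-\frac{Nm+1}{\binom{2k}{k}}\right).$$

Reaching $\gamma^4/(2k^4)$ for every $J$ requires $Nm+1\ge\frac12\binom{2k}{k}\ge2^{k-1}$. ∎

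## A.6 Proof of Theorem 6

*(a)* Give reward $\pm(1-\gamma)$ at $3^\pm$ and zero elsewhere. Then $V(3^\pm)=\pm1$ and $V^*(2^+)=\gamma$. Choose weights with $\rho:=d_2/(\gamma^2d_1)\in(0,\lambda)$.

Let $p_\pm$ be the latent probability of $1^\pm\to2^\mp$, and $o_\pm$ that of $2^\pm\to3^\mp$. Put

$$h=o_++o_--1,\qquad f_\pm=\lambda o_\pm-p_\pm h.$$

Then $V(2^\pm)=\pm\gamma(1-2o_\pm)$ and $V(2^-)-V(2^+)=2\gamma h$. The residuals are $\delta(3^\pm)=0$, $\delta(2^\pm)=\pm2\gamma o_\pm$ and $\delta(1^\pm)=\mp2\gamma^2p_\pm h$. Hence $e(2^\pm)=\pm2\gamma o_\pm$ and $e(1^\pm)=\pm2\gamma^2f_\pm$. For $u=A^{-\top}De$ we obtain

$$u(1^\pm)=\pm2\gamma^2d_1f_\pm,\qquad u(2^\pm)=\pm2\gamma^3d_1\big[\rho o_\pm+(1-p_\pm)f_\pm-p_\mp f_\mp\big].$$

In these coordinates, (6) becomes

$$\dot p_\pm=4\gamma^4d_1\,p_\pm(1-p_\pm)\,f_\pm h,$$

$$\dot o_\pm=-\frac{4\gamma^4d_1}{q(2^\pm)}\,o_\pm(1-o_\pm)\big[\rho o_\pm+(1-p_\pm)f_\pm-p_\mp f_\mp\big],$$

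where $q(2^\pm)=1+\gamma(1-p_\pm+p_\mp)$.

Consider the point $p_\pm=1$, $o_\pm=o^*:=1/(2+\rho-\lambda)\in(\frac12,1)$. There $h=(\lambda-\rho)o^*>0$ and $f_\pm=\rho o^*>0$, so it is an equilibrium. Its Jacobian is block triangular, since $\dot p$ vanishes whenever $p_+=p_-=1$. The $p$ block is diagonal with entries $-4\gamma^4d_1f_\pm h<0$. The $o$ block is a positive multiple of

$$-\begin{pmatrix}1+\rho&1-\lambda\\1-\lambda&1+\rho\end{pmatrix},$$

which is negative definite. The equilibrium is therefore asymptotically stable, and its basin contains an open set of models with finite logits. At the equilibrium, $V(2^+)=\gamma(1-2o^*)<0$.

*(b)* Task I pays $\pm\varepsilon(1-\gamma)$ at $3^\pm$. Task II pays $1$ at both states of layer 2. All other rewards are zero. Take $d_2=\gamma^2d_1/16$, and let $\mathcal L$ be the sum over both tasks of $\sum_sd_s(V(s)-V^*(s))^2$. Constants in $\mathcal O(\cdot)$ below depend only on $\gamma$ and $d$.

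Consider the model $1^\pm\to2^\mp\to3^\pm$ with $3^\pm$ absorbing. Its values are exact except in task I at layer 2, where their signs are reversed. Its loss is $8d_2\gamma^2\varepsilon^2=\frac12d_1\gamma^4\varepsilon^2$. All nearby models, including an open set with finite logits, therefore satisfy

$$\mathcal L<d_1\gamma^4\varepsilon^2,\qquad V^{\rm I}(2^+)<V^{\rm I}(2^-).$$

We claim that, for small $\varepsilon$, no model with $\mathcal L\le d_1\gamma^4\varepsilon^2$ has $V^{\rm I}(2^+)=V^{\rm I}(2^-)$. Suppose one does. All of its value errors are $\mathcal O(\varepsilon)$. The true values in task II are $\gamma$, $1$ and $0$ on the three layers. If a state of layer 1 moves outside layer 2 with latent probability $\zeta$, then (1) for task II gives

$$\gamma-\mathcal O(\varepsilon)\le\gamma\big(1-(1-\gamma)\zeta+\mathcal O(\varepsilon)\big),$$

so $\zeta=\mathcal O(\varepsilon)$. Latent values in task I are bounded by $\varepsilon$ and agree on layer 2. Hence $V^{\rm I}(1^+)-V^{\rm I}(1^-)=\mathcal O(\varepsilon^2)$. The true difference is $2\gamma^2\varepsilon$, so

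$$\mathcal L\ge\tfrac12d_1\big(2\gamma^2\varepsilon-\mathcal O(\varepsilon^2)\big)^2>d_1\gamma^4\varepsilon^2$$

for small $\varepsilon$. This contradiction proves the claim.

A continuous path that starts in the open set above and does not increase $\mathcal L$ must therefore keep $V^{\rm I}(2^+)<V^{\rm I}(2^-)$. The true values at these states are $\pm\gamma\varepsilon$, so $\mathcal L\ge2d_2\gamma^2\varepsilon^2$ along the whole path. ∎

## A.7 Proof of Proposition 2

Near $b^*$, action $x$ is greedy in task $x$. Let $\mathbf e_x$ be the corresponding basis vector. Then $K=\mathbf 1\mathbf e_x^\top$ and $A^{-1}=I+9K$, so

$$u=\tfrac12\big(\delta+9\,\mathbf e_x\mathbf 1^\top\delta\big),\qquad \delta_a=(b_a^*-b_a)\,\xi_a(x).$$

In particular, the values are correct only at $b=b^*$. Averaging $\dot b_a=u_a\xi_a(x)$ over the two tasks gives

$$\dot b=\frac18\begin{pmatrix}-7&9\\9&-7\end{pmatrix}(b-b^*).$$

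This matrix has eigenvalue $\frac14>0$ along $(1,1)$, so $b^*$ is unstable. ∎
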